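# Boltzmann mean-field game with limits to learning: sharp conditions for monotone learning strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when agents who know more spend less time on learning in the Boltzmann mean-field game of Lucas and Moll. For the learning kernel $\delta+(1-\delta)(z/y)^\kappa$ and an isoelastic utility with risk aversion $\zeta$, Burger, Kanzler and Wolfram proved this monotonicity when $\kappa(1-\delta)\le 1-\zeta$. Their simulations suggested that the condition is not sharp. We show that, as a condition on $(\delta,\kappa,\zeta)$, it cannot be improved. If it fails, the learning rate is of power type and agents are sufficiently patient, then there is an open set of initial densities for which every equilibrium is non-monotone. Their monotonicity interval for the exponential kernel is optimal as well.

For power type learning rates, the same construction identifies all functions that occur as the equilibrium benefit from search, up to positive multiples and locally uniform approximation. For sufficiently impatient agents and $\kappa>1-\zeta$ we find a second explicit threshold $\delta_*\le 1/(1+e^2)$. All equilibria are monotone if $\delta>\delta_*$, and some are not if $\delta<\delta_*$.

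## 1 Introduction

In this paper we study the optimal learning strategy in the Boltzmann mean-field game (BMFG) of Lucas and Moll [6]. Each agent divides its time between production and the search for better informed agents. A Boltzmann equation describes the distribution of knowledge, and a Hamilton-Jacobi-Bellman equation determines the time spent searching. If everyone can learn from everyone, then those who know least search most. Limits to learning create an opposite effect, because an agent who is far behind can make little use of what the leaders know. We determine when this effect can reverse the order.

The analysis of the model began with Burger, Lorz and Wolfram [3, 4], who treated a constant learning kernel. With diffusion added, travelling waves were constructed in [7, 8] and the long time behaviour was studied in [1]. The closest work to ours is that of Burger, Kanzler and Wolfram [2], which gives sufficient conditions for monotone strategies under limits to learning. Non-monotone strategies have been seen in computations, see [6] and [2, Figure 4]. We know of no earlier necessary condition for monotonicity, and of no proof that a non-monotone equilibrium exists.

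### 1.1 The Boltzmann mean-field game

An agent with knowledge $z>0$ learns from one with knowledge $y\ge z$ at a rate proportional to $k(y,z)$. As in [2], we consider the polynomial kernel
$$k(y,z)=\delta+(1-\delta)(z/y)^\kappa,\qquad \delta\in(0,1),\ \kappa>0,\tag{1}$$
and the exponential kernel
$$k(y,z)=e^{-\kappa(y-z)},\qquad\kappa>0.\tag{2}$$
A constant factor in (2) can be absorbed into the learning rate $\alpha$. For $\zeta\in[0,1]$ we put $p=1-\zeta$ and use the utility
$$U(z)=\frac{z^p-1}{p}\quad(p>0),\qquad U(z)=\ln z\quad(p=0).\tag{3}$$
The additive constant does not affect strategies. Given a discount rate $r>0$ and a horizon $T>0$, the density $f$, the value function $V$ and the *benefit from search* $B$ solve
$$\partial_tf(z,t)=f(z,t)\int_0^z\alpha(S(w,t))k(z,w)f(w,t)\,dw-\alpha(S(z,t))f(z,t)\int_z^\infty k(y,z)f(y,t)\,dy,\tag{4a}$$
$$-\partial_tV(z,t)+rV(z,t)=H(z,t):=\max_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)B(z,t)\big],\tag{4b}$$
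$$B(z,t)=\int_z^\infty\big(V(y,t)-V(z,t)\big)k(y,z)f(y,t)\,dy.\tag{4c}$$
Here the *learning strategy* $S(z,t)$ is the maximiser in (4b), $f(\cdot,0)=f_I$ and $V(\cdot,T)=0$. We call a solution an *equilibrium*, and measure the patience of the agents by
$$\tau=\min(T,1/r).$$

### 1.2 Our contribution

The following is known about the strategy.

- For $k\equiv1$ and linear utility, $S(\cdot,t)$ is non-increasing [3].
- For the kernel (1), $S(\cdot,t)$ is non-increasing if
$$\kappa(1-\delta)\le1-\zeta.\tag{5}$$
For the kernel (2) it is non-increasing on $(0,(1-\zeta)/\kappa]$. See [2, Corollary 13].

Both restrictions are expected in [2, Remark 4] to be too strong, and a simulation that violates (5) is monotone [2, Figure 2]. We prove the following, where the first two items assume that $\alpha(s)$ is comparable to $s^\eta$ for some $\eta\in(0,1)$.

- *Both restrictions are optimal.* Two levels $x<x'$ satisfy $S(x',t)\le S(x,t)$ in all equilibria, for all $r$, $T$ and $f_I$, if and only if $k(x',x)\ge(x/x')^p$. For large $\tau$, finitely many non-overlapping pairs that violate this inequality can be reversed at once, in every equilibrium, for an open set of data. See Theorem 6 and Corollary 7.
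- *All shapes of the benefit from search are identified.* It always has the form $\int_z^\infty k(y,z)\,d\omega(y)$ with an atomless measure $\omega\ge0$. Conversely, for large $\tau$, every such function is approximated on a given compact interval by a multiple of $B(\cdot,0)$ in some equilibrium. See Theorem 8.
- *Impatient agents have a different threshold.* For the kernel (1) with $\kappa>p$ there is an explicit $\delta_*\le1/(1+e^2)$ with the following property. If $\delta>\delta_*$ and $\alpha(1)\tau$ is small, all equilibria are monotone. If $\delta<\delta_*$, monotonicity fails for suitable data, whatever $\alpha$, $r$ and $T$ are. See Theorem 10.

All three results include the logarithmic utility. The last one shows where the difficulty in the first lies. Between the two thresholds there is no counterexample on short horizons, so we must control the forward-backward system over long times, without relying on uniqueness.

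Section 2 collects the estimates that we need. Section 3 treats patient agents and Section 4 impatient ones.

### 1.3 Notation and assumptions

Let $\langle z\rangle=1+\max(U(z),0)$ and $\mathscr L^1=L^1((0,\infty),\langle z\rangle dz)$. Let $\mathcal P\subset\mathscr L^1$ be the set of probability densities, with the induced topology. For $x>0$, let $X_x$ be the space of continuous functions $v$ on $[x,\infty)$ with finite norm $\sup|v(z)|/\langle z\rangle$. In an equilibrium we require $f\in C^1([0,T];\mathscr L^1)$ and $V\in C^1([0,T];X_x)$ for every $x>0$.

**Assumption 1** (Learning rate). The function $\alpha\in C([0,1])\cap C^1((0,1])$ is strictly concave, with $\alpha(0)=0$, $\alpha'>0$ and $\alpha'(0+)=\infty$. We write $\bar\alpha=\alpha(1)$.

**Assumption 2** (Initial datum). $f_I\in\mathcal P$.

**Assumption 3** (Power type). For some $\eta\in(0,1)$, the ratio $\alpha(s)/s^\eta$ lies between two positive constants on $(0,1]$. We write $\nu=\eta/(1-\eta)$.

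Assumptions 1 and 2 are always in force. Assumption 3 is used only where stated, and covers the usual choice $\alpha(s)=\alpha_0s^\eta$.

Unless specified, $k$ is either (1) or (2). Both kernels satisfy $0<k\le1=k(z,z)$, increase in the second argument and strictly decrease in the first. For $z\le x\le y$,
$$k(y,z)-k(y,x)k(x,z)=\begin{cases}\delta(1-\delta)\big(1-(x/y)^\kappa\big)\big(1-(z/x)^\kappa\big)&\text{for (1)},\\ 0&\text{for (2)}.\end{cases}\tag{6}$$

## 2 Analysis of the Boltzmann mean-field game

Lemmas 1 to 3 adapt standard arguments, see [2, Section 2] and [3], to our class of solutions. Lemma 4 gives bounds that do not depend on $r$ or $T$.

### 2.1 Investigation of the Boltzmann equation

We replace $\alpha(S)$ in (4a) by a given continuous rate $a:(0,\infty)\times[0,T]\to[0,\bar\alpha]$ and set
$$g(z,t)=\int_0^za(w,t)k(z,w)f(w,t)\,dw,\quad \lambda(z,t)=\int_z^\infty k(y,z)f(y,t)\,dy,\quad G(z,t)=\int_z^\infty f(y,t)\,dy.$$

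**Lemma 1.** *There is a unique solution $f\in C^1([0,T];\mathscr L^1)$. It takes values in $\mathcal P$ and satisfies*
$$f(z,t)=f_I(z)\exp\int_0^t(g-a\lambda)(z,t')\,dt'.\tag{7}$$
*If the data converge in $\mathscr L^1$ and the rates converge pointwise, the solutions converge in $C([0,T];\mathscr L^1)$.*

*Proof.* The right-hand side $f(g-a\lambda)$ is locally Lipschitz on $\mathscr L^1$. This gives a unique local solution, which satisfies (7). By Fubini's theorem, for $|\varphi|\le C\langle\cdot\rangle$,
$$\int\varphi\,\partial_tf=\iint_{w<y}a(w)k(y,w)\big(\varphi(y)-\varphi(w)\big)f(w)f(y)\,dw\,dy.\tag{8}$$
Hence mass is conserved, $f\le e^{\bar\alpha t}f_I$, and the solution is global. The last claim follows from dominated convergence and Gronwall's lemma. ∎

By (7), the support of $f$ does not change. By (8),
$$\partial_tG(z,t)=\int_0^z\int_z^\infty a(w)k(y,w)f(y)f(w)\,dy\,dw\ge0.\tag{9}$$

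### 2.2 Investigation of the Hamilton-Jacobi-Bellman equation

**The optimisation problem.** Let $h(b)=\max_s[U(1-s)+\alpha(s)b]$, with maximiser $\sigma(b)$. Since $U((1-s)z)=U(z)+z^pU(1-s)$,
$$H=U(z)+z^ph(z^{-p}B),\qquad S=\sigma(z^{-p}B).\tag{10}$$
The optimality condition for an interior maximiser is $b=(1-s)^{p-1}/\alpha'(s)$. So $\sigma$ is continuous and non-decreasing, vanishes for $b\le0$, and is strictly increasing for small $b\ge0$. The function $h$ is convex with $h'=\alpha\circ\sigma\in[0,\bar\alpha]$. In particular, $0\le H-U\le\bar\alpha B$ when $B\ge0$.

We have $U(1-s)\le-s$, and $U(1-s)\ge-2s$ for $s\le1/2$. Convexity gives $h(b)\le bh'(b)\le h(2b)$. Under Assumption 3 it follows that, on bounded subsets of $[0,\infty)$,
$$cb^{1+\nu}\le h(b)\le Cb^{1+\nu},\qquad cb^\nu\le\alpha(\sigma(b))\le Cb^\nu.\tag{11}$$

**Qualitative properties of $V$ and $B$.**

**Lemma 2.** *Let $f$ be as in Lemma 1. Then (4b), (4c) have a unique solution, which depends continuously on $f$ in each $C([0,T];X_x)$. For $z<y$ and $t\le t'\le T$:*

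1. *$V(\cdot,t)$ and $(V+B)(\cdot,t)$ are non-decreasing, and $B(z,t)\ge k(y,z)B(y,t)\ge0$.*
2. *$V(y,t)-V(z,t)\ge\big(U(y)-U(z)\big)\int_0^{T-t}e^{-(r+\bar\alpha)u}\big(1-S(z,t+u)\big)^p\,du$.*
3. *$B(z,t')\le e^{(r+2\bar\alpha)(t'-t)}B(z,t)$.*

*Proof.* Equation (4b) is equivalent to
$$V(\cdot,t)=\int_t^Te^{-(r+\bar\alpha)(t'-t)}R_V(\cdot,t')\,dt',\tag{12}$$
where
$$R_V=\max_s\big[U((1-s)z)+(\bar\alpha-\alpha(s))V+\alpha(s)(V+B)\big].$$
The map $(V,f)\mapsto B$ is bilinear, with $|B|\le2\|V\|_{X_x}\|f\|_{\mathscr L^1}$ on $[x,\infty)$. So $V\mapsto R_V$ is globally Lipschitz on $X_x$. The Picard iterates of (12), started from zero, converge to the unique solution, and continuous dependence follows.

Suppose that $V$ is non-decreasing. Then $V(z)+B(z)$ is the average against $f(y)\,dy$ of
$$\begin{cases}V(y)-(1-k(y,z))(V(y)-V(z)),&z\le y,\\ V(z),&z\ge y.\end{cases}$$
This is non-decreasing in $z$, and hence so are $V+B$ and $R_V$. All iterates and their limit are therefore non-decreasing. The inequality in (1) follows by restricting the integral (4c) to $(y,\infty)$ and using (6).

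Using the control $S(z,t)$ at the level $y$ gives
$$R_V(y,t)-R_V(z,t)\ge(1-S(z,t))^p\big(U(y)-U(z)\big)\ge0.$$
With (12), this proves (2). It also shows that $e^{-(r+\bar\alpha)t}(V(y,t)-V(z,t))$ is non-increasing in $t$. Since $f(\cdot,t')\le e^{\bar\alpha(t'-t)}f(\cdot,t)$, (3) follows. ∎

### 2.3 Analysis of the coupled system

**Equilibria.** We need a form of the usual Schauder argument in which the initial datum may depend on the value function.

**Lemma 3.**

1. *Let $\mathcal M\subset\mathbb R^n$ be non-empty, compact and convex. Let $m\mapsto f_I^m\in\mathcal P$ be continuous on $\mathcal M$, and let $\Psi:C((0,\infty))\to\mathcal M$ be continuous for locally uniform convergence. Then there are $m\in\mathcal M$ and an equilibrium with datum $f_I^m$ such that $m=\Psi(V(\cdot,0))$. In particular, every datum has an equilibrium.*
2. *If data converge to $f_I$ in $\mathcal P$, then any corresponding equilibrium strategies converge locally uniformly, along a subsequence, to an equilibrium strategy for $f_I$.*

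*Proof.* Given a rate $a$ and a datum in a bounded subset of $\mathcal P$, Lemmas 1 and 2 produce $f$, $V$ and $B$. The functions $f,\partial_tf$ are bounded in $\mathscr L^1$, and $V,\partial_tV$ are bounded in $X_x$. So $B$ and $\partial_tB$ are locally bounded.

Let $\Delta$ denote the increment between two points $z<y$ of a compact interval. By Lemma 2(1),
$$-\Delta V\le\Delta B\le(1-k(y,z))B(y,t)\le C(y-z).$$
By (10) this gives $\Delta H\le C(y-z)$, and then $\Delta V\le C(y-z)$ by (4b). Thus $B$ is locally Lipschitz, uniformly in the rate and the datum.

Equip the convex set of rates with locally uniform convergence. The map
$$(a,m)\mapsto\big(\alpha(\sigma(z^{-p}B)),\Psi(V(\cdot,0))\big)$$
is continuous, and has relatively compact range by the Arzelà-Ascoli theorem. The Schauder-Tychonoff theorem gives (1). For (2), take a subsequence along which the functions $B$, and hence the strategies and rates, converge locally uniformly. Then pass to the limit with Lemmas 1 and 2. ∎

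**Estimates independent of the horizon.** From now on $a=\alpha(S)$. For data supported in $K=[z_0,Z]\subset(0,\infty)$, define
$$D(z,t)=V(z,t)-V(z_0,t),\qquad E(z,t)=\int_z^\infty\big(V(y,t)-V(z,t)\big)f(y,t)\,dy.$$
Note that $E$ is non-increasing in $z$. In the next proof we test the forward equation with a truncation of $V$. This is a variant of the duality computation familiar from mean-field games [5].

**Lemma 4.** *Let Assumption 3 hold, let $r\le1$, and let $f_I$ be supported in $K$. There are $c,C>0$, depending only on $K$, $k$, $p$ and $\alpha$, such that every equilibrium satisfies the following on $K\times[0,T]$:*

1. *$cE\le B\le E\le C$ and $cE^\nu\le a\le CE^\nu$.*
2. *$c\,GE^{1+\nu}\le\partial_tE+\int_z^\infty(U(y)-U(z))f(y,t)\,dy$.*
3. *$D(z,t)\le C\tau$ and $D(z,0)\le Ct+C/G(z,t)$.*
4. *$B(z,t)\ge c\int_z^\infty(y-z)f(y,t)\,dy$ if $t\le T-1$.*

*Proof.* The kernel is bounded below on $K$, so $cE\le B\le E$. Apply (8) to the non-decreasing function $\varphi=(V(\cdot,t)-V(z,t))_+$. Discarding the pairs with $w<z$ gives $\int\varphi\,\partial_tf\ge\int_z^\infty aBf$. Hence, by (4b),
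$$\partial_tE\ge rE-\int_z^\infty\big(H(y)-a(y)B(y)-H(z)\big)f(y)\,dy.$$
Now $H(y)-a(y)B(y)=U((1-S(y))y)\le U(y)$. With (10) we obtain
$$G\,z^ph(z^{-p}B)\le\partial_tE+\int_z^\infty\big(U(y)-U(z)\big)f(y)\,dy.\tag{13}$$
At $z=z_0$ we have $G=1$. Since $h(b)\to\infty$ as $b\to\infty$, (13) gives $\partial_tE(z_0,t)\ge0$ whenever $E(z_0,t)$ exceeds a constant $C$. As $E(z_0,T)=0$, it follows that $E\le C$. Now (11) and (13) give (1) and (2).

By (1), $H$ is bounded on $K$, so $-\partial_tD+rD\le C$. This gives $D\le C\tau$ and $D(z,0)\le Ct+D(z,t)$. Since $G(z,t)D(z,t)\le E(z_0,t)\le C$, (3) follows.

For (4), suppose first that $S(z,\cdot)\le1/2$ on $[t,t+1]$. Then Lemma 2(2) gives $V(y,t)-V(z,t)\ge c(y-z)$ for $y\in[z,Z]$, which suffices. Otherwise $B(z,t')\ge c$ for some $t'\in[t,t+1]$. Then $B(z,t)\ge c$ by Lemma 2(3), while the integral in (4) is at most $Z$. ∎

## 3 Patient agents

### 3.1 A population that advances in stages

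We place the agents in finitely many narrow clusters, with almost all of them in the lowest. The narrower a cluster is, the less its members search. Their search feeds all higher clusters, and the nearest one fastest. The population therefore climbs one cluster at a time, and we can make each stay much longer than the previous ones. A lead in knowledge is valuable only until the population catches up. So $V(\cdot,0)$ will increase much more across each gap than across all lower gaps together.

Let Assumption 3 hold. Fix $0<z_0<\dots<z_n$ and put $K=[z_0,z_n+1]$. Define increasing exponents by
$$\beta_0=1,\qquad\eta\beta_j=2+\nu(\beta_{j-1}+2).$$
Given $r$ and $T$, set
$$N=\tau^{1/(\eta\beta_n)},\qquad\ell_j=N^{-\beta_j},\qquad d_j=\ell_j/N^2,\qquad P_j=\ell_j^{-\eta}.$$
Then $P_j=N^2d_{j-1}^{-\nu}$ for $j\ge1$, and $P_j\le P_n=\tau$. We take $\tau$ large, or equivalently $N$ large, so that the clusters $I_j=[z_j,z_j+\ell_j]$ are disjoint. Let $\rho_j$ be the probability density on $I_j$ proportional to $e^{-(z-z_j)/d_j}$. We consider the data
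$$f_I^m=\sum_{j=0}^nm_j\rho_j,\qquad(m_1,\dots,m_n)\in\mathcal M=\big[e^{-N-\sqrt N},e^{-N}\big]^n,\qquad m_0=1-\sum_{j\ge1}m_j.\tag{14}$$
In this section, constants and error terms are uniform in $r$, $T$, $m$ and the choice of equilibrium.

**Lemma 5.** *For large $N$, every equilibrium with datum (14) satisfies*
$$cP_{j-1}\le D(z_j,0)\le CP_j/N,\qquad 1\le j\le n.$$

*Proof.* **Upper bound.** Let $\Theta(t)=\int_0^t\int_{z_0}^{z_n}af\,dw\,dt'$. By (9), $\partial_t\ln G(z_n,t)\ge c\Theta'(t)$. Since $G(z_n,0)\ge e^{-2N}$,
$$\Theta(T)\le CN.\tag{15}$$
We claim that
$$\Theta'(t)\ge c\,d_{j-1}^\nu\quad\text{whenever }t\le T-1\text{ and }G(z_j,t)\le1/4.\tag{16}$$
Fix such a time $t$, and choose $x\in[z_0,z_j)$ with $G(x,t)=1/2$.

We first bound the loss term above $x$. Let $y\in K$, $y\ge x$ and $t'\le t$. Then $G(y,t')\le1/2$ by (9), and Lemma 4(1) gives $a(w,t')\ge c\,a(y,t')$ for $w\in[z_0,y]$. So (9) gives $\partial_tG(y,t')\ge c\,a(y,t')G(y,t')$. Since $\lambda\le G$,
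$$\int_0^t(a\lambda)(y,t')\,dt'\le C.$$
For $z_0\le z\le y\le z_n$, the gain term satisfies
$$g(z,\cdot)-C(y-z)\Theta'\le g(y,\cdot)\le\Theta'.$$
Insert these bounds into (7), and use (15) and $d_iN\le1$. For $i<j$ we obtain
$$f(z+d_i,t)\ge c\,f(z,t)\qquad\text{if }z\ge x\text{ and }z,\ z+d_i\in I_i.\tag{17}$$

The last piece of $I_i$, of length $d_i$, has initial mass at most $Ce^{-N^2}$. At time $t$ its mass is at most $Ce^{-N^2+CN}=o(1)$. The interval $[x,z_j)$ has mass at least $1/4$, and $d_i\ge d_{j-1}$ for $i<j$. Integrating (17) and summing over $i<j$ therefore gives
$$G(x+d_{j-1},t)\ge c.$$
By Lemma 4(4) and (1), $a(w,t)\ge c\,d_{j-1}^\nu$ for all $w\in[z_0,x]$. This interval has mass $1/2$, which proves (16).

By (15), the set of times in (16) has measure at most $CNd_{j-1}^{-\nu}=CP_j/N$. As $T\ge P_j$ and $N$ is large, there is a time $t\le CP_j/N$ with $G(z_j,t)>1/4$. The upper bound follows from Lemma 4(3).

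**Lower bound.** Put $i=j-1$ and $z'=z_i+\ell_i$. Let $t_*$ be the largest $t\le P_i$ with $G(z_j,t)\le e^{-\sqrt N}$. It exists because $G(z_j,0)\le ne^{-N}$. We will show that $t_*=P_i$.

We first bound the search effort in the cluster $I_i$. Write $E_i=E(z_i,\cdot)$ and $G_i=G(z_i,\cdot)$. On $[0,t_*]$, Lemma 4(2) gives
$$c\,G_iE_i^{1+\nu}\le E_i'+C\big(\ell_i+e^{-\sqrt N}\big)\le E_i'+C\ell_i.$$
Let $\epsilon=\ell_i^{1-\eta}$, so that $\epsilon^\nu P_i=\ell_iP_i/\epsilon=1$. Divide by $E_i+\epsilon$ and integrate. Using $E_i\le C$ and $E_i^\nu\le\epsilon^\nu+2E_i^{1+\nu}/(E_i+\epsilon)$, we find
$$\int_0^{t_*}G_iE_i^\nu\,dt\le C+C\ln(1+C/\epsilon)\le C\ln N.$$
Since $a\le CE_i^\nu$ on $I_i$, it follows that
$$\int_0^{t_*}\int_{I_i}af\,dw\,dt\le C\ln N.\tag{18}$$

Next we bound the effect of the lower clusters. Let
$$\gamma(t)=\int_{z_0}^{z_i}a(w,t)k(z',w)f(w,t)\,dw,$$
and let $M(t)$ be the mass of $I_i$. By (8), $M'\ge M(\gamma-\bar\alpha G(z_j,\cdot))$. Since $M\le1$, $M(0)\ge e^{-N-\sqrt N}$ and $P_ie^{-\sqrt N}\to0$,
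$$\int_0^{t_*}\gamma\,dt\le N+\sqrt N+1.\tag{19}$$

For large $N$ we have $z'\le(z_i+z_j)/2$. The kernel is strictly decreasing in its first argument. So there is $\vartheta<1$, independent of $N$, with $k(z_j,w)\le\vartheta k(z',w)$ for $w\in[z_0,z_i]$. By (9),
$$\partial_t\ln G(z_j,t)\le\vartheta\gamma(t)+\int_{I_i}af\,dw.$$
Together with (18) and (19), this gives
$$\ln G(z_j,t_*)\le-(1-\vartheta)N+O(\sqrt N)<-\sqrt N.$$
Hence $t_*=P_i$.

There is no mass in $(z',z_j)$. On $[0,P_i]$, Lemma 4(3) therefore gives $B(z',t)\le C\tau e^{-\sqrt N}=o(1)$, and so
$$H(z_j,t)-H(z',t)\ge U(z_j)-U(z')-\bar\alpha B(z',t)\ge c.$$
Integrate (4b) over $[0,P_i]$. Since $rP_i\le1$ and $V$ is non-decreasing in $z$, we get
$$D(z_j,0)\ge V(z_j,0)-V(z',0)\ge cP_i.\qquad∎$$

**The benefit from search at time zero.** Write $B(z,0)=\sum_jm_jB_j(z)$, where
$$B_j(z)=\int_z^\infty\big(V(y,0)-V(z,0)\big)k(y,z)\rho_j(y)\,dy,\qquad\text{and let}\quad D_j=\int D(y,0)\rho_j(y)\,dy.$$
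The function $B_j$ vanishes to the right of $I_j$. For $j\ge1$, Lemmas 4 and 5 give $cN^\eta\le D_j\le C\tau$ and $D(z_{j-1},0)\le CD_j/N$. Consequently, for $j\ge1$,
$$0\le B_j\le D_j\ \text{ on }K,\qquad B_j(z)=D_j\big(k(z_j,z)+O(1/N)\big)\ \text{ for }z\in[z_0,z_{j-1}].\tag{20}$$

### 3.2 Sharpness of the monotonicity conditions

Call a pair $0<x<x'$ *reversible* if $k(x',x)<(x/x')^p$. Part (1) below is a two-point form of [2, Corollary 13]. Part (2) is our main result.

**Theorem 6.**

1. *If $x<x'$ is not reversible, then $S(x',t)\le S(x,t)$ in every equilibrium and at all times.*
2. *Let Assumption 3 hold, and let $x_1<x_1'<x_2<x_2'<\dots<x_L<x_L'$, where each pair $x_i<x_i'$ is reversible. There is $\tau_0$ with the following property. Whenever $\min(T,1/r)\ge\tau_0$, there is a non-empty open set of data in $\mathcal P$ for which every equilibrium satisfies*
$$S(x_i,0)<S(x_i',0),\qquad i=1,\dots,L.$$

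*Proof.* (1) By Lemma 2(1),
$$x^{-p}B(x,t)\ge x^{-p}k(x',x)B(x',t)\ge(x')^{-p}B(x',t).$$
The claim follows from (10).

(2) Take $n=2L$, $z_0\in(0,x_1)$ and $z_{2i-1}=x_i'$. By reversibility and continuity, we can choose $z_{2i}>x_i'$, with $z_{2i}<x_{i+1}$ if $i<L$, such that
$$x_i^{-p}k(z_{2i},x_i)<(x_i')^{-p}k(z_{2i},x_i').\tag{21}$$
In (14) take $m_{2i-1}=e^{-N-\sqrt N}$ and $m_{2i}=e^{-N}\tau^{-2i}$. Since $\tau$ is a fixed power of $N$, we have $m\in\mathcal M$ for large $N$.

Let $x\in\{x_i,x_i'\}$. The clusters with $j\le2i-2$ lie to the left of $x$. Each remaining cluster with $j\ne2i$ contributes at most $C\tau m_j=o(m_{2i})$ to $B(x,0)$. By (20), every equilibrium therefore satisfies
$$B(x,0)=m_{2i}D_{2i}\big(k(z_{2i},x)+o(1)\big).$$
These values tend to zero, so they lie in the range where $\sigma$ is strictly increasing. Now (21) and (10) give the required inequalities for this datum.

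Finally, the set of data for which all equilibria satisfy these inequalities is open, because its complement is closed by Lemma 3(2). ∎

Equilibria exist by Lemma 3(1). Smooth positive densities with a Pareto tail are dense in $\mathcal P$, so the open set in Theorem 6 contains such data.

**Corollary 7.** *Fix $\alpha$ satisfying Assumption 3 and an interval $J\subset(0,\infty)$ of positive length. The strategy $S(\cdot,t)$ is non-increasing on $J$ for all $r$, $T$, $f_I$, all equilibria and all $t$ if and only if*

- *$\kappa(1-\delta)\le1-\zeta$, in the case of the kernel (1);*
- *$J\subset(0,(1-\zeta)/\kappa]$, in the case of the kernel (2).*

*Proof.* By Theorem 6, we must decide whether $J$ contains a reversible pair. For (1), put $v=x/x'$. If (5) holds, the inequality of arithmetic and geometric means gives
$$\delta+(1-\delta)v^\kappa\ge v^{\kappa(1-\delta)}\ge v^p.$$
If (5) fails, comparing derivatives at $v=1$ gives $\delta+(1-\delta)v^\kappa<v^p$ for all $v<1$ close to $1$.

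For (2), a pair is reversible exactly when $z^pe^{-\kappa z}$ is smaller at $x'$ than at $x$. This function increases up to $p/\kappa$ and strictly decreases afterwards. ∎

### 3.3 The possible shapes of the benefit from search

Let $\mathcal C$ be the cone of finite functions of the form
$$\mathcal B(z)=\int_{(z,\infty)}k(y,z)\,d\omega(y),\qquad z>0,$$
where $\omega$ is a non-negative atomless Borel measure on $(0,\infty)$.

**Theorem 8.**

1. *Every equilibrium satisfies $B(\cdot,t)\in\mathcal C$ for all $t$.*
2. *Let Assumption 3 hold. Let $\mathcal B\in\mathcal C$, let $J\subset(0,\infty)$ be a compact interval and let $\varepsilon>0$. Whenever $\min(T,1/r)$ is large enough, there are a compactly supported datum, an equilibrium and a number $A>0$ such that $|A\,B(\cdot,0)-\mathcal B|\le\varepsilon$ on $J$.*

*Proof.* (1) The function $V(\cdot,t)$ is continuous and non-decreasing, so its Stieltjes measure $dV$ is non-negative and atomless. By Tonelli's theorem,
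$$B(z)=\int_{x>z}\int_{y>x}k(y,z)f(y)\,dy\,dV(x).$$
Insert (6). For the kernel (2) we obtain $d\omega=\lambda\,dV$. For the kernel (1), direct integration shows that
$$1-(z/x)^\kappa=\int_z^xk(w,z)\,\kappa\,(w/x)^{\kappa\delta}\,\frac{dw}{w}.$$
So the additional term in (6) adds to $\lambda\,dV$ a non-negative density which does not depend on $z$.

(2) We may assume $\varepsilon<1$, and it suffices to obtain the error $6\varepsilon$. Choose $Z>\max J$ with $\int_{(Z,\infty)}k(y,\max J)\,d\omega(y)\le\varepsilon$. Take a grid $0<z_0<z_1=\min J<\dots<z_n=Z$ and set
$$c_j=\omega\big((z_{j-1},z_j]\big)+\frac{\varepsilon}{2n},\qquad1\le j\le n.$$
The measure $\omega$ is locally finite and atomless, and $k$ is uniformly continuous on compact sets. For a sufficiently fine grid we therefore have $0<c_j\le\varepsilon$ and
$$\Big|\mathcal B(z)-\sum_{j:\,z_{j-1}\ge z}c_jk(z_j,z)\Big|\le3\varepsilon,\qquad z\in J.\tag{22}$$

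Apply Lemma 3(1) to the family (14). For the $j$-th component of $\Psi$, take the point of $[e^{-N-\sqrt N},e^{-N}]$ closest to $e^{-N}c_j/(1+|D_j|)$. This is continuous in $V(\cdot,0)$. The resulting equilibrium has $0\le D_j\le C\tau$, so for large $N$ no truncation occurs and
$$m_j=\frac{e^{-N}c_j}{1+D_j}.$$
For large $N$ the cluster $I_0$ lies to the left of $J$. Hence
$$e^NB(z,0)=\sum_{j=1}^n\frac{c_j}{1+D_j}B_j(z),\qquad z\in J.$$
By (20) and $D_j\to\infty$, each term with $z_{j-1}\ge z$ equals $c_jk(z_j,z)+o(1)$, uniformly in $z$. At most two other terms are non-zero, and each is at most $\varepsilon$. Together with (22), this proves the claim with $A=e^N$. ∎

**Remark 1.** For the exponential kernel, [2, Lemma 12] shows that $e^{-\kappa z}B$ is non-increasing. For this kernel, $\mathcal C$ consists of all functions $e^{\kappa z}\phi(z)$ with $\phi$ continuous, non-increasing and vanishing at infinity. So, up to scaling and locally uniform approximation, that lemma describes the shape of $B$ completely.

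**Remark 2.** Rescaling time shows that the parameters $(c\alpha,r,T)$ and $(\alpha,r/c,cT)$ give the same strategies. Theorems 6(2) and 8(2) thus hold for any fixed $r$ and $T$ once $\alpha$ is multiplied by a large constant.

**Remark 3.** Our examples concern the order and the relative size of learning times. The learning times that are reversed are small, and so is the initial mass at those levels. The data depend on $\tau$, and we have not optimised $\tau_0$.

## 4 Impatient agents

In this section $k$ is the polynomial kernel and $\kappa>p$, since otherwise (5) holds for every $\delta$. Define
$$\delta_*=\frac{q}{1+q},\qquad q=\Big(\frac{\kappa-p}{\kappa+p}\Big)^{1+\kappa/p}\ \ (p>0),\qquad q=e^{-2}\ \ (p=0).$$
Then $\delta_*\le1/(1+e^2)\approx0.119$ and $\delta_*<1-p/\kappa$. Note that (5) reads $\delta\ge1-p/\kappa$.

We regard the following as functions of $\xi=\ln(y/z)\ge0$:
$$k=\delta+(1-\delta)e^{-\kappa\xi},\qquad k_1=z\partial_zk=\kappa(1-\delta)e^{-\kappa\xi},\qquad u=z^{-p}\big(U(y)-U(z)\big)=U(e^\xi).$$
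If $V$ were a multiple of $U$, the level $y$ would contribute a multiple of $\Phi=uk$ to $z^{-p}B$.

**Lemma 9.** *We have $\Phi'=k-(k_1-pk)u$ and $\min_{\xi\ge0}e^{-p\xi}\Phi'(\xi)=\delta-(1-\delta)q$. The minimum is attained at some $\xi>0$.*

*Proof.* Since $u'=e^{p\xi}=1+pu$ and $k'=-k_1$, the first identity holds, and
$$e^{-p\xi}\Phi'=\delta-(1-\delta)\chi,\qquad\chi=e^{-\kappa\xi}\big(\kappa e^{-p\xi}u-1\big).$$
For $p>0$, put $v=e^{-p\xi}$ and $\mu=\kappa/p>1$. Then $\chi=(\mu-1)v^\mu-\mu v^{\mu+1}$, which has its maximum $q$ at $v=(\mu-1)/(\mu+1)$. For $p=0$, the function $\chi=e^{-\kappa\xi}(\kappa\xi-1)$ has its maximum $e^{-2}$ at $\kappa\xi=2$. ∎

**Theorem 10.** *Let $k$ be given by (1), with $\kappa>1-\zeta$.*

1. *If $\delta>\delta_*$, there is $\Lambda_0=\Lambda_0(\delta,\kappa,\zeta)>0$ with the following property. Whenever $\bar\alpha\min(T,1/r)\le\Lambda_0$, the strategy $S(\cdot,t)$ is non-increasing for all data, all equilibria and all $t$.*
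2. *If $\delta<\delta_*$, there are a datum $f_I$ and levels $x<x'$ with the following property. For all $\alpha$, $r$ and $T$, every equilibrium satisfies $S(x,t)<S(x',t)$ for $t<T$ close to $T$.*

*Proof.* (1) Put $\Lambda=\bar\alpha\tau$ and $C_0=\sup_\xi k_1u$, which is finite because $\kappa>p$. Let $c_0=\delta-(1-\delta)q\in(0,1)$. Lemma 9 gives $\Phi'\ge c_0\ge c_0k$, and hence
$$(k_1-pk)_+\,u\le(1-c_0)k.\tag{23}$$

*Step 1: an upper bound on the slope of $V$.* For non-decreasing $V$, let
$$[V]=\sup_{z<y}\frac{V(y)-V(z)}{U(y)-U(z)}.$$
If $[V]<\infty$, then $k(y,z)(V(y)-V(z))\mathbf 1_{y>z}$ is locally Lipschitz in $z$, uniformly in $y$. So $B$ is locally Lipschitz. At each point where $V$ is differentiable, dominated convergence gives
$$z^{1-p}\partial_zB=\int_z^\infty\big(k_1z^{-p}(V(y)-V(z))-kW\big)f(y)\,dy\le C_0[V],\tag{24}$$
where $W=z^{1-p}\partial_zV(z)$. Hence $[V+B]\le(1+C_0)[V]$ and $[R_V]\le1+\bar\alpha(1+C_0)[V]$.

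Let $\theta(t)=(1-e^{-r(T-t)})/r\le\tau$. For small $\Lambda$, put $L=1/(1-(1+C_0)\Lambda)$. Induction over the Picard iterates of (12) yields
$$[V(\cdot,t)]\le L\,\theta(t).\tag{25}$$

*Step 2: a lower bound where monotonicity fails.* Let $b=z^{-p}B$ and $t<T$. Suppose that $\partial_zb(z,t)>0$ at a point where $V(\cdot,t)$ is differentiable. By (24) and (25), $pb(z,t)\le C_0L\tau$. Since $h\ge0$, we have $(1-S)^p\ge1-p\bar\alpha b$ everywhere.

Fix $M\ge1$. For $0\le t'-t\le M\tau$ with $t'\le T$, Lemma 2(3) now gives
$$(1-S(z,t'))^p\ge1-C_0L\Lambda e^{M(1+2\Lambda)}.$$
The integral of $e^{-r(t'-t)}$ over these times is at least $(1-e^{-M})\theta(t)$. Indeed, either they cover $[t,T]$, or $\tau=1/r$ and the integral equals $(1-e^{-M})/r$. By Lemma 2(2),
$$W\ge(1-e^{-M})\,e^{-M\Lambda}\big(1-C_0L\Lambda e^{M(1+2\Lambda)}\big)\,\theta(t).$$
Choose $M$ large and then $\Lambda_0$ small, depending only on $c_0$ and $C_0$. For $\Lambda\le\Lambda_0$ we obtain $W\ge(1-c_0)L\theta(t)$.

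*Step 3: conclusion.* At the same point, (23), (24) and (25) give
$$z\partial_zb=\int_z^\infty\big((k_1-pk)z^{-p}(V(y)-V(z))-kW\big)f\,dy\le\int_z^\infty k\big((1-c_0)L\theta(t)-W\big)f\,dy\le0.$$
This is a contradiction. So the locally Lipschitz function $b(\cdot,t)$ is non-increasing, and by (10) so is $S(\cdot,t)$.

(2) By Lemma 9, $\Phi$ is strictly decreasing on some interval of $(0,\infty)$. Hence there are $x<x'$, a compact interval $I\subset(x',\infty)$ of positive length, and $c>0$ such that
$$\Phi(\ln(y/x'))-\Phi(\ln(y/x))\ge c\qquad\text{for all }y\in I.$$
Take any $f_I$ supported in $I$. Then $f(\cdot,t)$ is supported in $I$ for all $t$. By (4b), $V(\cdot,t)/(T-t)\to U$ locally uniformly as $t\to T$. Therefore
$$b(x',t)-b(x,t)\ge(T-t)(c-o(1))>0$$
for $t$ close to $T$. Both values tend to zero, so (10) gives $S(x,t)<S(x',t)$. ∎

**Remark 4.** The argument for (2) also applies to any reversible pair of the exponential kernel. One takes $I$ far to the right and uses $U(y)\to\infty$. For that kernel a single reversal thus occurs for every $\alpha$, $r$ and $T$.

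**Remark 5.** For a fixed learning rate of power type, Theorems 6 and 10 answer as follows the question whether all equilibria are monotone.

| Range of $\delta$ | $\tau$ small | $\tau$ large |
|---|---|---|
| $\delta\ge1-p/\kappa$ | yes | yes |
| $\delta_*<\delta<1-p/\kappa$ | yes | no |
| $\delta<\delta_*$ | no | no |

The monotone simulation in [2, Figure 2] has $(\delta,\kappa,\zeta)=(0.1,3,0)$ and $\delta_*=1/17$, so it lies in the middle row. The non-monotone simulation in [2, Figure 4] has logarithmic utility and $\delta=0.05<1/(1+e^2)$, so it lies in the last row. We have not settled the case $\delta=\delta_*$ for small $\tau$, nor located the transition in $\tau$ in the middle row.
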